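# Forgetting Equivalence of Ranking Functions: A Classification and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ranking functions that accept the same conditionals may cease to do so after forgetting. Beierle et al. therefore pass to linear equivalence, under which one function is a multiple of the other. We ask how much of this stronger notion is needed. For each set of their five forgetting operators that involve no choice of strategy, we study the coarsest refinement of inferential equivalence that the set preserves. Over $N\ge 8$ possible worlds, three cases occur. Without a contraction operator, inferential equivalence suffices. If a contraction is combined with conditionalization and with lifted marginalization (which may refill deleted worlds), exactly linear equivalence is needed. All other sets yield finitely many classes, namely $\varphi^{(1/2+o(1))N^3}$, where $\varphi$ is the golden ratio. For these sets, ranks up to $\varphi^{(1+o(1))N^2}$ are necessary and sufficient to represent every class. They also exhibit a sharp threshold. For a ranking function with one world of rank 0 and the other ranks drawn uniformly from $\{1,\dots,R\}$, the probability that forgetting determines it up to a factor tends to 1 if $R\le\varphi^{(1/2-\varepsilon)N^2}$, and to 0 if $R\ge\varphi^{(1/2+\varepsilon)N^2}$.

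## 1. Introduction

Beierle, Hahn, Howey, Kern-Isberner and Sauerwald [1] place contraction, conditionalization and marginalization in one framework of epistemic forgetting, which they instantiate by Spohn's ranking functions [2]. One of their postulates, Equivalence (E), requires that states accepting the same conditionals still do so after forgetting. Their minimal c-contraction and c-ignoration violate (E). Both, however, preserve *linear equivalence* [3], which identifies a ranking function only with its multiples.

These two notions are far apart. Inferential equivalence retains only the order of the worlds, while linear equivalence retains all ratios of ranks and has infinitely many classes. In this article, we ask which equivalence forgetting actually requires. In other words, what must an agent store about her ranking function in order to forget correctly in the future, and how does this depend on the kinds of forgetting she combines?

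The closest earlier result is due to Hild and Spohn [4]. Under richness assumptions, they recover a ranking function up to a factor from its iterated contractions. This suggests that linear equivalence is the answer. Over a finite signature, however, every effective contraction uses up a world of positive rank, so contraction can carry out only a limited amount of arithmetic. We determine this amount asymptotically.

Our contributions are:

- a classification of all 32 sets of strategy-free forgetting operators, over at least three atoms, into those requiring inferential equivalence, linear equivalence, or an intermediate relation;
- for the intermediate sets, the number of classes and the size of the ranks needed, both with the exact leading constant in the exponent;
- a sharp threshold for measuring random ranks: for $(\log N)^4\le k\le N$, sequences of $k$ contractions determine ranks of up to about $0.347k^2$ bits, and no more.

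Section 2 recalls the operators, and Section 3 states the results. Section 4 treats the two extreme cases. Section 5 describes forgetting by linear forms, which are used for the threshold and the count in Section 6 and for the size of ranks in Section 7. Section 8 discusses related work, and Section 9 concludes.

## 2. Basics on Ranking Functions and Forgetting Operators

Let $\Sigma$ be a signature with at least three atoms, let $\Omega$ be its set of worlds, and let $N=|\Omega|$. Logarithms are binary, and asymptotic statements refer to $N\to\infty$. We write $\varphi=(1+\sqrt5)/2$. The Fibonacci numbers $F_0=0$, $F_1=F_2=1,\dots$ satisfy $\varphi^{i-2}\le F_i\le\varphi^{i-1}$ for $i\ge1$.

A *ranking function* (OCF) is a map $\kappa:\Omega\to\mathbb N$ that takes the value 0. Forgetting also produces OCFs whose domain $D$ is a non-empty set of worlds over a subsignature. Unless they arise in this way, all OCFs below have domain $\Omega$. We put $\kappa(S)=\min_{\omega\in S}\kappa(\omega)$.

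Two OCFs with the same domain are *inferentially equivalent*, $\kappa\cong\kappa'$, if they order the worlds in the same way. This means that they accept the same conditionals [1, Section 6.1]. They are *linearly equivalent*, $\kappa\cong_\ell\kappa'$, if $\kappa'=q\kappa$ for a rational $q>0$.

Five of the seven operators in [1] involve no choice of a selection strategy. Let $A$ be the formula to be forgotten, and let $S$ be the set of worlds in $D$ that falsify $A$. For the first three operators, $S$ and $D\setminus S$ must be non-empty.

- **Minimal c-contraction** ($\mathsf{min}$) lowers all ranks in $S$ by $\kappa(S)$.
- **C-ignoration** ($\mathsf{ign}$) lowers the ranks in $S$ by $\kappa(S)$ and those in $D\setminus S$ by $\kappa(D\setminus S)$.
- **Conditionalization** ($\mathsf{cond}$) lowers the ranks in $S$ by $\kappa(S)$ and restricts the domain to $S$.
- **Marginalization** ($\mathsf{marg}$) deletes the atoms on which $A$ depends. Each projection of a world in $D$ gets the least rank of its extensions in $D$.
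- **Lifted marginalization** ($\mathsf{lift}$) marginalizes, restores the atoms just deleted, and gives all extensions of a projected world the rank of that world.

The last two operators are defined in [1] for full domains. We use the same formulas after a conditionalization, so $\mathsf{lift}$ can refill worlds that $\mathsf{cond}$ has deleted.

We call an application of $\mathsf{min}$ the *contraction of $S$*, and we admit $S=D$, which changes nothing. If $\kappa(S)=0$, the contraction is vacuous. Otherwise $\kappa(D\setminus S)=0$, and it coincides with the c-ignoration.

## 3. Forgetting Equivalence: Overview

**Definition 3.1 (forgetting equivalence).** Let $\mathcal O\subseteq\{\mathsf{min},\mathsf{ign},\mathsf{cond},\mathsf{marg},\mathsf{lift}\}$. We write $\kappa\approx_{\mathcal O}\kappa'$ if every applicable finite sequence of forgetting steps from $\mathcal O$, including the empty one, takes $\kappa$ and $\kappa'$ to inferentially equivalent OCFs.

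Thus $\approx_{\mathcal O}$ is the coarsest refinement of $\cong$ for which all operators in $\mathcal O$ satisfy (E). Each operator commutes with scaling, so ${\cong_\ell}\subseteq{\approx_{\mathcal O}}\subseteq{\cong}$.

**Example 3.2.** Let three worlds have ranks $1,1,y$, and let all others have rank 0. The values $y=2$ and $y=3$ are separated by contracting the set consisting of the first and the third world. All values $y\ge3$ give $\approx_{\{\mathsf{min}\}}$-equivalent OCFs, because each of the first two worlds can be used only once to lower the third.

We call $\mathcal O$ *intermediate* if it contains $\mathsf{min}$ or $\mathsf{ign}$, but not both $\mathsf{cond}$ and $\mathsf{lift}$.

**Proposition 3.3 (Classification).** *The relation $\approx_{\mathcal O}$ on the OCFs over $\Omega$ is as follows.*

| | Operators in $\mathcal O$ | Relation | Number of classes |
|---|---|---|---|
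| (1) | neither $\mathsf{min}$ nor $\mathsf{ign}$ | $\cong$ | $2^{\Theta(N\log N)}$ |
| (2) | $\mathsf{min}$ or $\mathsf{ign}$, and both $\mathsf{cond}$ and $\mathsf{lift}$ | $\cong_\ell$ | infinite |
| (3) | intermediate | strictly between | $\varphi^{(1/2+o(1))N^3}$ |

In case (3), an agent therefore needs $(\frac12\log\varphi+o(1))N^3\approx0.347N^3$ bits to store her state, and this many suffice. We derive this from a finer result that also accounts for the number of forgetting steps.

**Definition 3.4 (rigidity).** We write $\kappa\approx_k\kappa'$ if, after every sequence of at most $k$ contractions, the two OCFs have the same beliefs, i.e., the same worlds of rank 0. An OCF $\kappa$ is *rigid* for a relation $\approx$ if $\kappa\approx\kappa'$ implies $\kappa\cong_\ell\kappa'$.

No bound is placed on the ranks of $\kappa'$ here. A *random OCF of height $R$* gives rank 0 to a fixed world $o$ and independent uniform ranks from $\{1,\dots,R\}$ to all other worlds.

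**Proposition 3.5 (Threshold).** *Fix $0<\varepsilon<1/2$. Let $k$ and $R\ge1$ be integers depending on $N$, with $(\log N)^4\le k\le N$. The probability that a random OCF of height $R$ is rigid for $\approx_k$*

1. *tends to 1 if $R\le\varphi^{(1/2-\varepsilon)k^2}$;*
2. *tends to 0 if $R\ge\varphi^{(1/2+\varepsilon)k^2}$.*

*With $k=N$, both statements also hold for $\approx_{\mathcal O}$, for every intermediate $\mathcal O$.*

Some classes need ranks with twice as many bits as this threshold.

**Proposition 3.6 (Size of ranks).** *Let $\mathcal O$ be intermediate, and let $\rho$ be the least number such that every $\approx_{\mathcal O}$-class contains an OCF with all ranks at most $\rho$. Then*
$$\varphi^{N^2-O(N\log N)}\le\rho\le N\varphi^{N^2}.$$

## 4. The Two Extreme Cases

The idea behind case (2) is that conditionalization and lifting together duplicate ranks. Contraction can then run Euclid's algorithm without exhausting its inputs.

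*Proof of Proposition 3.3 (1) and (2).*

[Statement (1).] For $\mathsf{cond}$, $\mathsf{marg}$ and $\mathsf{lift}$, the posterior order depends only on the prior order, as observed in [1]. Hence the classes correspond to the total preorders on $\Omega$. Their number lies between $N!$ and $N^N$.

[Statement (2).] Let $\kappa\approx_{\mathcal O}\kappa'$. The two OCFs have the same worlds of rank 0; let $\omega_0$ be one of them. Let $\omega_1\ne\omega_2$ have positive ranks $x,y$ under $\kappa$ and $x',y'$ under $\kappa'$. It suffices to show $xy'=x'y$.

By parity, three worlds cannot pairwise differ in exactly one atom. So there are at most two atoms whose deletion identifies two of $\omega_0,\omega_1,\omega_2$. Choose another atom $a$, and let $\pi_0,\pi_1,\pi_2$ be the three distinct projections to $\Sigma\setminus\{a\}$.

A *transversal* is a set containing exactly one of $a\pi$ and $\overline a\pi$ for every world $\pi$ over $\Sigma\setminus\{a\}$. An OCF on $\Omega$ has *type $(x,y)$* if its ranks do not depend on $a$ and the extensions of $\pi_0,\pi_1,\pi_2$ have ranks $0,x,y$.

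Conditionalize on a transversal containing $\omega_0,\omega_1,\omega_2$, and forget $a$ by $\mathsf{lift}$. This takes $\kappa$ and $\kappa'$ to OCFs of types $(x,y)$ and $(x',y')$. Suppose $x<y$. Then $x'<y'$ by inferential equivalence, and we apply three steps to both OCFs:

1. Contract $\{a\pi_1,a\pi_2\}$. For both OCFs, this is also a c-ignoration.
2. Conditionalize on a transversal containing $\overline a\pi_0$, $\overline a\pi_1$ and $a\pi_2$.
3. Forget $a$ by $\mathsf{lift}$.

The results have types $(x,y-x)$ and $(x',y'-x')$. The case $y<x$ is symmetric. Each round preserves $xy'-x'y$ and decreases $x+y$. Eventually $x=y$, and then $x'=y'$ by inferential equivalence. So the invariant is 0. ∎

## 5. Forgetting and Linear Forms

We consider integer linear forms $\ell$ in variables $X_\omega$, $\omega\in\Omega$, and write $\ell(\kappa)$ for the value at $X_\omega=\kappa(\omega)$.

### 5.1. An Upper Bound on What Forgetting Can Test

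Let $\mathcal T_k$ be the set of forms $\sum_{j=0}^k t_jX_{\omega_j}$ with $t_0=1$ and integers $|t_j|\le F_j$ for $j\ge1$. The worlds $\omega_j$ need not be distinct. Then $\mathcal T_k\subseteq\mathcal T_{k+1}$, and
$$|\mathcal T_k|\le N^{k+1}\prod_{j=1}^k(2F_j+1)\le(3N)^{k+1}\varphi^{k^2/2}.\tag{1}$$
We write $\kappa\sim_k\kappa'$ if every form in $\mathcal T_k$ has the same sign ($-$, $0$ or $+$) at $\kappa$ and at $\kappa'$.

**Lemma 5.1.** *For every $k$, we have ${\sim_k}\subseteq{\approx_k}$. If $\mathcal O$ is intermediate, then ${\sim_N}\subseteq{\approx_{\mathcal O}}\subseteq{\approx_k}$.*

*Proof.* Apply a sequence of forgetting steps to $\kappa$, and split it into elementary steps of two kinds.

- A *subtraction* $(S,p)$ lowers all ranks in $S$ by the rank of $p$, where $p$ is minimal in $S$ and has positive rank.
- A *copy* gives each world of the new domain the previous rank of some chosen world.

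Each of $\mathsf{min}$ and $\mathsf{ign}$ is at most one subtraction, $\mathsf{cond}$ is at most one subtraction followed by a copy, and $\mathsf{marg}$ and $\mathsf{lift}$ are copies. With these steps fixed, each current rank is a linear form in the initial ranks.

We claim that after $i$ subtractions, each current rank is given by a form in $\mathcal T_i$, and each difference of two current ranks by a form in $\mathcal T_{i+1}$. Start with $X_\omega$ or $X_\omega-X_{\omega'}$, and undo the steps without collecting terms. Undoing a copy only renames variables. Undoing $(S,p)$ appends a term $tX_p$, where $-t$ is the sum of the coefficients of the terms whose worlds lie in $S$. So $t_0=1$, and every later coefficient is minus a subset sum of the earlier ones.

Let $P$ and $-Q$ be the sums of the positive and of the negative numbers among $t_0,\dots,t_j$. We show by induction that $\max(P,Q)\le F_{j+1}$ and $\min(P,Q)\le F_j$. This holds for $j=0$. Since $-P\le t_{j+1}\le Q$, the next coefficient leaves one of $P,Q$ unchanged and raises the other to at most $P+Q$, which completes the induction. It also follows that $|t_{j+1}|\le F_{j+1}$, proving the claim.

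[${\sim_k}\subseteq{\approx_k}$.] Let $\kappa\sim_k\kappa'$, and consider at most $k$ contractions. Apply the subtractions obtained for $\kappa$ to $\kappa'$. By the claim, at every stage no rank is negative and the zeros are the same as for $\kappa$. Hence each subtraction is the correct contraction for $\kappa'$ too, the same contractions are vacuous, and the final beliefs agree.

[${\sim_N}\subseteq{\approx_{\mathcal O}}$.] Each subtraction decreases the number of worlds of positive rank. This number is not increased by $\mathsf{cond}$ or $\mathsf{marg}$. If $\mathsf{lift}\in\mathcal O$, then $\mathsf{cond}\notin\mathcal O$, so all domains are full, and $\mathsf{lift}$ does not increase it either. Thus there are at most $N-1$ subtractions, and all differences of current ranks are given by forms in $\mathcal T_N$.

Let $\kappa\sim_N\kappa'$. If the same elementary steps have been correct for both OCFs so far, the current OCFs order the worlds alike. The next forgetting step is then also given by the same elementary steps. Induction yields $\kappa\approx_{\mathcal O}\kappa'$.

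[${\approx_{\mathcal O}}\subseteq{\approx_k}$.] For two inferentially equivalent OCFs, a contraction is either vacuous for both or a c-ignoration for both. So contractions preserve $\approx_{\mathcal O}$. ∎

### 5.2. Witnessed Forms

For the lower bounds, we use contractions to compute. The move *subtract $p$ from $J$*, where $p\notin J$, lowers all ranks in $J\cup\{p\}$ by the current rank of $p$. A sequence of moves is *legal* for $\kappa$ if no rank becomes negative. Each move is then the contraction of $J\cup\{p\}$.

**Definition 5.2 (witnessed form).** A form $\ell$ is *$k$-witnessed* in $\kappa$ if $\ell(\kappa)=0$ and $\ell$ expresses the final rank of some world after a legal sequence of at most $k$ moves.

**Lemma 5.3.** *If $\ell$ is $k$-witnessed in $\kappa$ and $\kappa\approx_k\kappa'$, then $\ell(\kappa')=0$. In particular, an OCF $\kappa\neq0$ with $N-1$ linearly independent $k$-witnessed forms is rigid for $\approx_k$.*

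*Proof.* Apply the same contractions to $\kappa'$. After the contraction of $J\cup\{p\}$, the world $p$ has rank 0 on the side of $\kappa$, and hence on the side of $\kappa'$. So the amount subtracted was the rank of $p$ on both sides. The final ranks are therefore given by the same forms, and they have the same zeros. If there are $N-1$ independent witnessed forms, $\kappa'$ lies on the line through $\kappa$. It is non-zero because it has the same beliefs as $\kappa$. ∎

### 5.3. Cascades

A *cascade* of length $m$ is a sequence of sets $J_i\subseteq\{0,\dots,i-1\}$, $1\le i\le m$. Its *coefficients* are $c_0=1$ and $c_i=-\sum_{j\in J_i}c_j$. To run it on worlds $v_0,\dots,v_m$, we subtract $v_i$ from $\{v_j\mid j\in J_i\}$ for $i=m,\dots,1$.

For any numbers $y_0,\dots,y_m$, the definition of the $c_i$ shows that
$$x_i=y_i+\sum_{l:\,i\in J_l}y_l\quad(0\le i\le m)\qquad\text{implies}\qquad\sum_{i=0}^m c_ix_i=y_0.\tag{2}$$
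If all $y_i\ge0$ and each $v_i$ starts with rank $x_i$, then $v_i$ has rank $y_i$ when its turn comes. The run is then legal and leaves rank $y_0$ at $v_0$.

The next lemma supplies nearly as many coefficient vectors as (1) allows.

**Lemma 5.4.** *For each integer vector $d=(d_1,\dots,d_m)$ with $0\le d_i\le F_i/(4m)$, there is a cascade with coefficient vector $c(d)$ such that*

1. *$c(d)$ modulo 2 does not depend on $d$;*
2. *if $d$ and $d'$ first differ at index $i$, then $c_i(d)\ne c_i(d')$.*

*Proof.* Put $b_0=1$ and $b_i=(b_{i-1}+b_{i-3}+\cdots)-2d_i$, and let $c_i(d)=(-1)^ib_i$. Both listed properties are immediate. It remains to find the sets $J_i$.

For $d=0$, the recurrence has the solution $G_0=1$, $G_i=F_i$ ($i\ge1$). By linearity and $F_jG_{i-j}\le F_i$, for $i\geq1$ we obtain
$$b_i=F_i-2\sum_{j=1}^i d_jG_{i-j}\ge F_i/2>0.$$
Let $P$ and $Q$ be the sums of the $b_j$ with even and with odd $j<i$, respectively. Suppose inductively that the subset sums of $c_0,\dots,c_{i-1}$ are all the integers in $[-Q,P]$. We have $b_i\le P$ for odd $i$ and $b_i\le Q$ for even $i$. So $-c_i$ is such a subset sum, which gives $J_i$. As $|c_i|\le P+Q$, the subset sums of $c_0,\dots,c_i$ again form an interval. ∎

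Let $T_i$ be the number of choices for $(d_1,\dots,d_i)$, with $T_0=1$. For $m\le N$ and large $N$,
$$T_i\ge\prod_{j=1}^i\frac{\varphi^{j-2}}{4N}\ge\varphi^{i^2/2}N^{-2i}.\tag{3}$$

## 6. Rigidity of Random Ranking Functions

To prove rigidity, we must make cascades legal for random ranks, obtain exact equalities, and show that the resulting forms are independent. We establish independence modulo 2.

### 6.1. Witnessing a Prescribed Parity

Let $\varepsilon$ and $k$ be as in Proposition 3.5. Let $\kappa$ be a random OCF of height $R$, where $\sqrt N<R\le\varphi^{(1/2-\varepsilon)k^2}$, and put $g_0=\lceil RN^{-1/3}\rceil$. We assume that $N$ is large in terms of $\varepsilon$. Intervals are sets of integers.

**Lemma 6.1.** *Let $\alpha,\beta,\gamma$ be distinct worlds, where $\beta=o$ is allowed. Condition on any values of their ranks such that $g=\kappa(\gamma)$ is odd, $g_0\le g\le2g_0$, and $\delta=\kappa(\alpha)-\kappa(\beta)\in[0,g]$. With probability $1-O(N^{-4})$, uniformly in these choices, there are $k$-witnessed forms $\ell_0,\ell_1$ such that $\ell_0-\ell_1$ is congruent modulo 2 to $X_\alpha+X_\beta$ or to $X_\alpha+X_\beta+X_\gamma$.*

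*Proof.* Put $s=\lceil(\log N)^3\rceil$, and note that $sg=o(R)$.

[Step 1: Auxiliary worlds.] Set aside $O(s)$ disjoint *pools* of $\lceil N^{4/5}\rceil$ worlds each, avoiding $o,\alpha,\beta,\gamma$. Suppose that $I\subseteq[1,R]$ depends only on earlier pools and that $|I|\ge RN^{-3/4}$. Then a new pool contains a world with rank in $I$, except with probability at most $\exp(-N^{1/20})$. The rank of the first such world is uniform on $I$. We make fewer than $N$ such selections, so we may assume that all succeed.

Using one pool for each world, select

- $h_1,\dots,h_{2s+4}$ with ranks in $(g,2g]$;
- $p'$ with rank in $[R/4,R/2]$;
- $p$ such that $B:=\kappa(p)-\kappa(p')-\sum_l\kappa(h_l)$ lies in $[-(s+2)g,-sg]$, which places $\kappa(p)$ in $[R/4,R]$;
- $f_1,\dots,f_s$ with ranks in $[1,g]$.

The exact ranks of the $f_l$ are exposed only in Step 5.

Steps 2–4 construct a set $W\subseteq[0,g)$ with
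$$|W|\ge g\cdot2^{-O((\log N)^2)}\tag{4}$$
and the following property. Each $y\in W$ can be produced as the rank of a world $v_0$ by a legal sequence of at most $(1-\varepsilon/2)k+O(\log N)$ moves that involve none of the worlds named so far. Moreover, the forms $\lambda_y$ expressing these ranks are all congruent modulo 2.

If $R\le N^2$, we take $W=\{0\}$ and $\lambda_0=0$, omit $v_0$, and go directly to Step 5. So assume $R>N^2$.

[Step 2: An approximate binary scale.] Put $r=\lceil\frac65\log N\rceil$ and $w=\lceil R/2^r\rceil$, so that $w=\Theta(RN^{-6/5})$. For $0\le l<r$, we select worlds $u_l,u_l'$ with
$$U_l:=\kappa(u_l)-\kappa(u'_l)\in(2^lw,(2^l+1)w].$$
To do so, take $\lfloor\sqrt N\rfloor$ intervals in $[1,R/4]$ of length $\lfloor R/(8\sqrt N)\rfloor$, separated by gaps of the same length. From one pool, select a world with rank in each of them. The translates of $(2^lw,(2^l+1)w]$ by these ranks are disjoint and lie in $[1,R]$. Their union has size $\Theta(RN^{-7/10})\ge RN^{-3/4}$. A second pool supplies $u_l$ with rank in this union, and the translate it hits determines $u'_l$.

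For $z\in[0,R]$, let $t=\max(0,\lfloor z/w\rfloor-r)<2^r$. Let $\tau(z)$ be the sum of those $U_l$ for which the $l$-th binary digit of $t$ is 1. Then $tw\le\tau(z)\le(t+r)w$, and $\tau(z)=0$ if $t=0$. Hence
$$0\le z-\tau(z)<\Delta:=(r+1)w.$$
The function $\tau$ takes at most $2^r$ values. Furthermore, $\Delta\le g$ and $N\Delta=o(R)$.

[Step 3: Making every cascade legal.] Let $m=\lfloor(1-\varepsilon/2)k\rfloor$. Since $\log N=o(k)$, inequality (3) gives $T_m\ge R$.

Outside the pools, $N-o(N)$ worlds are unused, and each has rank above $N\Delta$ with probability $1-o(1)$. By Hoeffding's inequality, at least $m+1$ of them do, except with exponentially small probability. Call the first such worlds $v_0,\dots,v_m$. Given this choice, their ranks are independent and uniform on $(N\Delta,R]$, a set of at least $R/2$ values.

For each vector $d$ from Lemma 5.4, with its cascade $(J_l)$, define successively for $i=m,\dots,0$
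$$z_i=\kappa(v_i)-\sum_{l:\,i\in J_l}y_l,\qquad\tau_i=\tau(z_i),\qquad y_i=z_i-\tau_i.$$
The sum has fewer than $N$ terms, each in $[0,\Delta)$. So $z_i\in[0,R]$ and $y_i\in[0,\Delta)$.

For each $l$, subtract $u'_l$ from $u_l$, and then subtract $u_l$ from those $v_i$ for which $U_l$ occurs in $\tau_i$. These $2r$ moves are legal and leave $v_i$ with rank $\kappa(v_i)-\tau_i=y_i+\sum_{l:\,i\in J_l}y_l$. By (2), the cascade is now legal and leaves $v_0$ with rank
$$y(d)=\sum_{i=0}^m c_i(d)\,(\kappa(v_i)-\tau_i)\in[0,\Delta).\tag{5}$$
The form expressing this rank is $\sum_ic_i(d)X_{v_i}-\sum_{l<r}e_l(X_{u_l}-X_{u'_l})$ for some integers $e_l$. By Lemma 5.4 (1), these forms fall into at most $2^r$ classes modulo 2.

[Step 4: The cascades produce many values.] Suppose that $d$ and $d'$ first differ at $i\geq1$, and mark the quantities for $d'$ by primes. Fix all ranks except $\kappa(v_i)$. This fixes $\tau_j$ and $\tau'_j$ for $j>i$. By (5),
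$$y(d)-y(d')=(c_i-c'_i)\,\kappa(v_i)+\text{const}-\sum_{j\le i}(c_j\tau_j-c'_j\tau'_j).$$
Here $c_i\ne c'_i$, and the last sum takes at most $2^{2r(i+1)}\le N^{6i}$ values. So $y(d)=y(d')$ has probability at most $2N^{6i}/R$.

Among all ordered pairs $(d,d')$, a fraction $1/T_m\le1/R$ has $d=d'$, and a fraction of at most $1/T_{i-1}$ first differs at $i$. By (3), the expected fraction of pairs with $y(d)=y(d')$ is at most $K/R$, where
$$K=1+2\sum_{i\ge1}N^{8i}\varphi^{-(i-1)^2/2}=2^{O((\log N)^2)}.$$
By Markov's inequality, the actual fraction is at most $KN^4/R$ with probability at least $1-N^{-4}$. The Cauchy–Schwarz inequality then shows that $y(d)$ takes at least $R/(KN^4)$ values. Choose one $d$ for each value, and keep a largest class of forms modulo 2. This gives $W$ with $|W|\ge R/(2^rKN^4)$, which proves (4).

[Step 5: Exact equalities.] Now expose the ranks of the $f_l$. They are independent and uniform modulo $g$. For $\sigma\in\{1,-1\}^s$ with $\sigma_1=1$, put $Y_\sigma=\sum_l\sigma_l\kappa(f_l)$. Any two such sign vectors have a $2\times2$ minor equal to $\pm2$, which is invertible modulo the odd number $g$. So the $Y_\sigma$ are uniform and pairwise independent modulo $g$.

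Fix $\theta\in\{0,1\}$. The number of $\sigma$ for which $B-\theta\delta-Y_\sigma$ lies in $W$ modulo $g$ has mean $\mu=2^{s-1}|W|/g$ and variance at most $\mu$. By Chebyshev's inequality and (4), it is zero with probability at most $1/\mu=O(N^{-4})$.

We may therefore assume that for each $\theta$ there are $\sigma$, $y\in W$ and an integer $j$ with
$$B+jg=y+\theta\delta+Y_\sigma.\tag{6}$$
The right-hand side lies in $[-sg,(s+2)g]$, so $0\le j\le2s+4$. Starting from $\kappa$, perform these moves:

1. Produce $y$ at $v_0$, and subtract $v_0$ from $p$.
2. Subtract $\gamma$ from $\{h_1,\dots,h_j\}$, and then subtract each of $h_1,\dots,h_{2s+4}$ from $p$.
3. If $\theta=1$, subtract $\beta$ from $\alpha$, and then $\alpha$ from $p$.
4. Subtract each $f_l$ from $p$ if $\sigma_l=1$, and from $p'$ otherwise.

These moves are legal, since $\kappa(h_l)>g$, $\delta\ge0$, and $p$ and $p'$ lose only $O(sg)=o(R)$. By (6), $p$ and $p'$ now have equal ranks. Subtracting $p'$ from $p$ witnesses the form
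$$\ell_\theta=X_p-X_{p'}-\sum_lX_{h_l}+jX_\gamma-\lambda_y-\theta(X_\alpha-X_\beta)-\sum_l\sigma_lX_{f_l}.$$
We have used at most $(1-\varepsilon/2)k+O(s)\le k$ moves. Modulo 2, neither $\lambda_y$ nor the last sum depends on $\theta$. Hence $\ell_0-\ell_1$ is as claimed. ∎

### 6.2. The Threshold

*Proof of Proposition 3.5.*

[Statement (1) for $R\le\sqrt N$.] With probability tending to 1, every value in $[1,R]$ occurs at least twice. For distinct worlds $\omega,\omega',\omega''$ of ranks $i,i-1,1$, the form $X_\omega-X_{\omega'}-X_{\omega''}$ is 2-witnessed. Let $\kappa\approx_k\kappa'$. The case $i=1$ shows that $\kappa'$ has a constant value $q>0$ on the worlds of $\kappa$-rank 1. Induction on $i$ gives $\kappa'=q\kappa$.

[Statement (1) for $R>\sqrt N$.] Partition $[1,R]$ into $O(N^{1/3})$ intervals with lengths between $g_0/4$ and $g_0/2$. With probability tending to 1, each interval contains the ranks of at least two worlds, and some world $\gamma$ has an odd rank in $[g_0,2g_0]$. By a union bound over at most $N^3$ triples, we may also assume that the conclusion of Lemma 6.1 holds for every triple satisfying its premise.

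List the worlds other than $\gamma$ by increasing rank, beginning with $o$. Consecutive ranks differ by at most $g_0$, so Lemma 6.1 applies to all consecutive pairs $\beta,\alpha$. The form $X_o$ is witnessed by the empty sequence.

Modulo 2, the witnessed forms together with $X_\gamma$ therefore span $X_o$ and all these $X_\alpha+X_\beta$, and hence all forms. So the witnessed forms span a space of dimension at least $N-1$ modulo 2, and thus also over $\mathbb Q$. Lemma 5.3 yields rigidity.

[Statement (2).] A form that is not a multiple of $X_o$ vanishes at $\kappa$ with probability at most $1/R$. By (1), $|\mathcal T_k|/R\to0$. So, with probability tending to 1, no such form in $\mathcal T_k$ vanishes at $\kappa$. Multiply $\kappa$ by a sufficiently large integer, and add 1 to the rank of one world other than $o$. The result $\kappa'$ satisfies $\kappa\sim_k\kappa'$ and $\kappa\not\cong_\ell\kappa'$. By Lemma 5.1, $\kappa$ is not rigid.

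[Intermediate sets.] With $k=N$, both arguments carry over to $\approx_{\mathcal O}$ because ${\sim_N}\subseteq{\approx_{\mathcal O}}\subseteq{\approx_N}$. ∎

### 6.3. The Number of Classes

**Corollary 6.2.** *For $(\log N)^4\le k\le N$, each of $\sim_k$ and $\approx_k$ has $\varphi^{(1/2+o(1))Nk^2}$ classes.*

*Proof.* By the standard bound on the faces of a hyperplane arrangement, $H$ linear forms on $\mathbb R^N$ have at most $\sum_{i\le N}2^i\binom Hi\le(2H+1)^N$ sign patterns. With (1), $\sim_k$ has at most $\varphi^{Nk^2/2+O(Nk\log N)}$ classes. By Lemma 5.1, $\approx_k$ has no more classes than $\sim_k$.

Conversely, fix $\varepsilon$ and let $R=\lfloor\varphi^{(1/2-\varepsilon)k^2}\rfloor$. For large $N$, at least half of the $R^{N-1}$ OCFs in the random model are rigid for $\approx_k$. A linear equivalence class contains at most $R$ of them. So $\approx_k$ has at least $R^{N-2}/2$ classes. As $\varepsilon$ was arbitrary, the claim follows. ∎

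*Proof of Proposition 3.3 (3).* The count follows from Corollary 6.2 and ${\sim_N}\subseteq{\approx_{\mathcal O}}\subseteq{\approx_N}$. Since $\sim_N$ has finitely many classes, $\approx_{\mathcal O}$ differs from $\cong_\ell$. By Example 3.2, it differs from $\cong$. ∎

## 7. The Size of Ranks

The lower bound in Proposition 3.6 rests on a system of Fibonacci equations that has only large solutions.

**Lemma 7.1.** *Let $m\ge5$ be odd, and let $E_j(z)=\sum_{i=1}^m(-1)^iF_i\,z_{i+j}$, with indices of $z$ taken modulo $m$. The system $E_0(z)=\dots=E_{m-2}(z)=0$ has a non-zero integer solution, and every such solution satisfies $|z_1|\ge(F_m/2)^{m-3}$.*

*Proof.* A solution exists because there are $m$ unknowns and $m-1$ equations. The Fibonacci recurrence gives
$$E_{j-1}(z)+E_j(z)-E_{j+1}(z)=F_mz_{j+1}-(F_{m+1}+1)z_j.$$
Applying this for $1\le j\le m-3$, we see that $z_1,\dots,z_{m-2}$ is a geometric progression with ratio $(F_{m+1}+1)/F_m$.

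If $z_1=0$, then $E_0$ and $E_1$ reduce to two equations in $z_{m-1},z_m$ with determinant $F_{m-1}^2-F_mF_{m-2}=\pm1$. This forces $z=0$, so $z_1\neq0$.

For odd $m$, Cassini's identity gives $F_{m+1}^2\equiv-1\pmod{F_m}$. Hence $\gcd(F_m,F_{m+1}+1)$ divides 2, and the reduced denominator of the ratio is at least $F_m/2$. Since $z_{m-2}$ is an integer, the $(m-3)$-th power of this denominator divides $z_1$. ∎

*Proof of Proposition 3.6.*

[Upper bound.] Given $\kappa\neq0$, impose $\ell\ge0$, $\ell=0$ or $\ell\le0$ for each $\ell\in\mathcal T_N$, according to the sign of $\ell(\kappa)$. This defines a polyhedral cone in the non-negative orthant. Each of its extreme rays is cut out by $N-1$ independent forms from $\mathcal T_N$.

The absolute values of the coefficients of such a form sum to at most $1+F_1+\dots+F_N=F_{N+2}$. By Cramer's rule, each ray has an integer generator with entries at most $F_{N+2}^{N-1}\le\varphi^{N^2}$.

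By Carathéodory's theorem, $\kappa$ is a combination with positive coefficients of at most $N$ generators. Let $\kappa'$ be their sum. No form in $\mathcal T_N$ takes both signs on the cone, so $\kappa'\sim_N\kappa$. Thus $\kappa'$ is an OCF with ranks at most $N\varphi^{N^2}$, and $\kappa'\approx_{\mathcal O}\kappa$ by Lemma 5.1.

[Lower bound.] Let $N\ge16$ and $r=\log N$. Let $m$ be the largest odd number with $m\le N-r-3$, and take $z$ from Lemma 7.1. For a sufficiently large integer $U$, define $\kappa$ on distinct worlds by
$$\kappa(u_*)=U,\qquad\kappa(u_l)=2^lU\quad(0\le l\le r),\qquad\kappa(\omega_i)=NU+z_i\quad(1\le i\le m).$$
All remaining worlds, of which there is at least one, get rank 0.

Let $\kappa'\approx_{\mathcal O}\kappa$. By Lemmas 5.1 and 5.3, every form witnessed in $\kappa$ vanishes at $\kappa'$. The forms $X_{u_l}-X_{u_*}-\sum_{l'<l}X_{u_{l'}}$ are witnessed, so $\kappa'(u_l)=2^lU'$ with $U'=\kappa'(u_*)$. Put $z'_i=\kappa'(\omega_i)-\kappa'(u_r)$. Since $\kappa\cong\kappa'$ and $z\ne0$, we have $z'\ne0$. We show that $E_j(z')=0$ for $0\le j\le m-2$.

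Use the cascade $J_i=\{i-1,i-3,\dots\}$, which has coefficients $c_i=(-1)^iF_i$ for $i\ge1$, on the worlds $v_0=u_r$ and $v_i=\omega_{i+j}$. Let $L$ be the invertible linear map $y\mapsto x$ from (2), and put
$$n=L(0,1,\dots,1),\qquad\zeta=(0,z_{1+j},\dots,z_{m+j}),\qquad\eta=L^{-1}\zeta.$$
Then $1\le n_i\le m$. By (2), $\sum_ic_in_i=0$ and $\eta_0=E_j(z)=0$.

Following the binary digits of $N-n_i$, use $u_0,\dots,u_{r-1}$ to lower each $v_i$ by $(N-n_i)U$. The ranks of the $v_i$ become
$$Un+\zeta=L(0,U+\eta_1,\dots,U+\eta_m).$$
For large $U$, these moves and the subsequent cascade are legal, and they leave rank 0 at $v_0$. Evaluating the witnessed form at $\kappa'$ gives
$$0=U'\sum_ic_in_i+E_j(z')=E_j(z').$$
By Lemma 7.1, some rank of $\kappa'$ is at least $|z'_1|\ge(F_m/2)^{m-3}=\varphi^{N^2-O(N\log N)}$. ∎

## 8. Related Work and Discussion

Linear equivalence was introduced by Kern-Isberner, Hahn, Haldimann and Beierle [3] in their study of empty layers under revision. Beierle et al. [1] show that it is sufficient for forgetting. Proposition 3.3 says exactly when it is necessary. That case needs a contraction, conditionalization and lifted marginalization together, so it appears only in a framework that contains all three. Definition 3.1 follows the pattern of the Nerode equivalence of automata and of strong equivalence of logic programs [5].

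The contraction studied by Hild and Spohn [4] is the minimal c-contraction. Their reconstruction of ranks rests on difference measurement and its richness assumptions. Proposition 3.5 is a finite, quantitative counterpart: it locates the height up to which their uniqueness conclusion holds for almost all ranking functions.

Sauerwald and Beierle [6] also compute with ranks. They simulate a Turing machine by a revision operator built for that machine, whereas our operators are fixed. Liberatore [7] compares the sizes of representations of total preorders, which correspond to the classes in case (1).

Several of our tools come from other areas.

- The coefficient vector of a cascade is a row of the inverse of a triangular 0–1 matrix. The Fibonacci growth of such inverses and the alternating extremal pattern appear in Farber and Berman [8].
- Counting sign patterns and bounding weights by Cramer's rule are standard for threshold functions [9]. Proposition 3.6 is analogous to Håstad's theorem that some threshold functions need nearly the largest possible weights [10].
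- The successive rounding in Step 3 of Lemma 6.1 follows the idea of Babai's nearest-plane method [11].
- Step 5 uses the pairwise independence of modular subset sums, as in Impagliazzo and Naor [12].

## 9. Conclusions and Future Work

Depending on the operators combined, forgetting reveals only the order of the worlds, all ratios of ranks, or about $0.347N^3$ bits. In the last case, linear equivalence is exactly the required notion for almost all ranking functions below a sharp threshold in height, and it is too fine for almost all above it.

Our quantitative results are asymptotic, and exact counts for small signatures remain to be found. We have also left open the complexity of deciding $\approx_{\mathcal O}$ for intermediate $\mathcal O$. Finally, c-revocations and non-minimal c-contractions are not covered here. Their classification would have to take the selection strategy into account.

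## References

[1] C. Beierle, A. Hahn, D. Howey, G. Kern-Isberner, K. Sauerwald, A general framework of epistemic forgetting and its instantiation by ranking functions, arXiv preprint, August 2025.

[2] W. Spohn, Ordinal conditional functions: a dynamic theory of epistemic states, in: Causation in Decision, Belief Change, and Statistics II, Kluwer, 1988, pp. 105–134.

[3] G. Kern-Isberner, A. Hahn, J. Haldimann, C. Beierle, Total preorders vs ranking functions under belief revision – the dynamics of empty layers, in: Proc. KR 2024.

[4] M. Hild, W. Spohn, The measurement of ranks and the laws of iterated contraction, Artificial Intelligence 172 (2008) 1195–1218.

[5] V. Lifschitz, D. Pearce, A. Valverde, Strongly equivalent logic programs, ACM Transactions on Computational Logic 2 (2001) 526–541.

[6] K. Sauerwald, C. Beierle, Iterated belief change, computationally, arXiv:2202.08856, 2022.

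[7] P. Liberatore, Representing states in iterated belief revision, arXiv:2305.09200, 2023.

[8] M. Farber, A. Berman, A contribution to the connections between Fibonacci numbers and matrix theory, Involve 8 (2015) 491–501.

[9] S. Muroga, Threshold Logic and Its Applications, Wiley, 1971.

[10] J. Håstad, On the size of weights for threshold gates, SIAM Journal on Discrete Mathematics 7 (1994) 484–492.

[11] L. Babai, On Lovász' lattice reduction and the nearest lattice point problem, Combinatorica 6 (1986) 1–13.

[12] R. Impagliazzo, M. Naor, Efficient cryptographic schemes provably as secure as subset sum, Journal of Cryptology 9 (1996) 199–216.
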